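# The small time step limit of the convex relaxation for multibody dynamics with contact and friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex relaxation of Anitescu and Hart advances a rigid multibody system with Coulomb friction by one convex program per step. It lifts sliding contacts by a distance proportional to the step $h$. We show that the mechanical effects of this lift survive as $h\to0$. Assume pointed friction cones, bounded iterates and compatible initial data. Every limit then satisfies Coulomb's law away from velocity jumps. Our main result is a further law, absent from the rigid-body model: among the distributions of normal force over redundant contacts that have the same resultant, the limit takes one that dissipates the most. We prove this for sustained contact on a regular contact manifold, under a load interior to the cone of the normals, in two cases. Either normal motion causes no slip, or this coupling is weak, as it is for small friction, and the load avoids thin neighborhoods of finitely many hyperplanes. For a flat body driven along a table, with any friction coefficients, the whole family of discrete solutions converges to the unique solution of an explicit differential inclusion. We also prove that the scheme fails to converge at a class of planar sliding collisions, even for arbitrarily small friction, and that strong coupling can turn steady sliding into hopping. A modified scheme of the same cost has only inelastic limits.

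**Subject Index** 70E55, 70F40, 74M10, 90C33

## 1. Introduction

A time step of a rigid multibody system with Coulomb friction is a nonconvex complementarity problem [3, 17]. Anitescu and Hart [2] proposed to replace it by convex programs, either iterated to a fixed point or solved once per step. The second option, their algorithm LCP3, was developed in [1, 4], and regularized forms of it underlie the simulators MuJoCo and Drake [6, 20]. We call it the convex relaxation. Its known defect is that a contact with friction coefficient $\mu$ and slip speed $|v_t|$ is held open by the distance $h\mu|v_t|$. This is commonly treated as an error that a smaller step will control [12].

The case that motivated [2] is that of redundant contacts, such as a table with more than three legs. The normal forces are then indeterminate, and so is the friction that they produce. Corollary 3 of [2] asserts that the velocity is nevertheless unique for small friction. Section 3 shows that this is false for the example of that paper. The relaxation, however, always returns a single velocity. It therefore makes a choice that the model leaves open, and the question is which one.

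We answer this question in the limit $h\to0$, for pointed friction cones, bounded iterates and compatible initial data.

1. For any friction coefficients and any number of contacts, every limit satisfies Coulomb's law wherever its velocity is continuous (Theorem 2).
2. In sustained contact, the normal forces maximize the frictional dissipation among all distributions with the same resultant (Theorem 3). This requires a regular contact manifold, a load interior to the cone of the normals, and weak coupling between normal motion and slip. The law is exact if the coupling vanishes or the load is not close to one of finitely many hyperplanes. Otherwise we prove it up to an error of order $\mu^2$, the dissipation itself being of order $\mu$.
3. For a flat body on a table, with feet surrounding its center of mass and circular friction cones, this law determines the motion, and the whole family converges (Corollary 1). A spinning disk with feet on its rim stops in two thirds of the time predicted by uniform pressure, however many interior feet are added.
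4. At planar sliding collisions in which the impulse increases the slip, the limits realize a whole interval of restitution coefficients, although the model is plastic (Theorem 4). With strong coupling, the scheme can leave a smooth sliding solution altogether (Theorem 5). Changing one right-hand side removes both effects (Theorem 6).

The mechanism behind the second result is geometric. On the scale $h$ the legs of the table have unequal lengths, and the faster legs are longer. The rest position on such legs solves a linear program, whose dual maximizes the dissipation. The difficulty is that the body may instead rattle on its uneven legs, with a velocity of order $\sqrt h$. Such rattling is invisible in the limit trajectory, but it would change the mean forces at order one. Most of our work goes into proving that it dies out.

Several earlier results are close to ours. Anitescu [1] proved subsequential convergence of the relaxation to a measure differential inclusion, which places the contact force in the friction cone. The compactness argument goes back to Stewart [16], who also obtained Coulomb's law for the unrelaxed scheme with one contact, under additional conditions. Lift-off has been observed in computations [14], and compliant variants of the relaxation are known to be inconsistent with their compliant models [5]. Maximum dissipation over the normal impulses has been postulated as a contact model [8, 15]. Its static ancestor is Drucker's comparison of Coulomb friction with dilatant friction [7]. Here the law is derived, for a limit in which the dilatancy has vanished. To our knowledge, the selection made by the relaxation had not been identified.

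## 2. The time-stepping scheme and its convex relaxation

The generalized position $q$ ranges over an open subset of a Euclidean space, and $v$ is the velocity. Joints are assumed to be eliminated by the choice of coordinates. The mass matrix $M(q)$ is smooth, symmetric and positive definite. The force $k(t,q,v)$ is continuous, and locally Lipschitz in $(q,v)$.

### 2.1. Model constraints

*Noninterpenetration constraints.* There are finitely many smooth gap functions $\Phi_j(q)\ge0$, with normals $n_j=\nabla\Phi_j$. The normals may be linearly dependent.

*Frictional constraints.* The slip at contact $j$ is $D_j(q)^Tv$, where $D_j$ is smooth. It is measured in a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The maximum norm gives the polyhedral cones of [2], and the Euclidean norm gives circular cones. With $\mu_j\ge0$ the friction coefficient, put
$$\Lambda_j(q,v)=\mu_j\|D_j(q)^Tv\|.$$
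A normal component $c$ and a tangential component $\beta$ satisfy *Coulomb's law at* $(q,v)$ if
$$c\ge0,\qquad \|\beta\|_*\le\mu_jc,\qquad -\beta\cdot D_j^Tv=c\,\Lambda_j(q,v).\tag{2.1}$$
Thus $\Lambda_j$ is the power dissipated per unit normal force. For every velocity $u$, (2.1) implies
$$|\beta\cdot D_j^Tu|\le c\,\Lambda_j(q,u).\tag{2.2}$$

*Notations.* We write $|v|_M^2=v\cdot Mv$ and $x_\pm=\max(\pm x,0)$. For a vector of normal impulses, $|c|=\sum_jc_j$. The letter $K$ denotes constants that are independent of $h$ and of the step index.

### 2.2. The convex subproblem

Let $t^l=lh$. With all coefficients evaluated at $(t^l,q^l,v^l)$, a step is
$$M(v^{l+1}-v^l)=hk+\sum_j\big(n_jc_j^{l+1}+D_j\beta_j^{l+1}\big),\qquad q^{l+1}=q^l+hv^{l+1},\tag{2.3}$$
where $(c_j^{l+1},\beta_j^{l+1})$ satisfies (2.1) at $(q^l,v^{l+1})$. The unrelaxed scheme adds
$$0\le c_j^{l+1}\ \perp\ \Phi_j(q^l)/h+n_j\cdot v^{l+1}\ge0.\tag{2.4}$$
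The relaxation replaces (2.4) by
$$0\le c_j^{l+1}\ \perp\ s_j^{l+1}:=\Gamma_j+n_j\cdot v^{l+1}-\Lambda_j(q^l,v^{l+1})\ge0,\tag{2.5}$$
with $\Gamma_j=\Phi_j(q^l)/h$. These are the optimality conditions for the projection of $v^l+hM^{-1}k$, in the norm $|\cdot|_M$, onto the convex set
$$\{v:\ \Gamma_j+n_j\cdot v-\Lambda_j(q^l,v)\ge0\ \text{ for all }j\}.$$
This is the fixed-step form of LCP3. For circular cones it is the scheme of [4].

### 2.3. Background

**2.3.1. Pointed friction cone and standing assumptions.**

- **(A1)** There are a smooth vector field $\xi(q)$ and $\delta_0>0$ such that $n_j\cdot\xi-\Lambda_j(q,\xi)\ge1$ whenever $\Phi_j(q)\le\delta_0$.
- **(A2)** The initial data converge as $h\to0$, and $\Phi_j(q^0)\ge h\Lambda_j(q^0,v^0)$ for all $j$.
- **(A3)** For small $h$, the iterates with $t^l\le T$ stay in a fixed compact set.

Assumption (A1) is the dual form of the pointed cone condition of [2, 16]. Assumption (A2) holds for bodies that start at rest or apart. For other feasible data it is obtained by moving $q^0$ a distance $O(h)$ along $\xi$. We show below that (A3) holds when $T$ is small.

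**2.3.2. Scaled projections.** We use the following result, which goes back to Dikin.

**Theorem 1** ([18, 19]). *If $A$ has full row rank, then the matrices $WA^T(AWA^T)^{-1}$ are uniformly bounded over all positive diagonal matrices $W$.*

## 3. An example of configuration with nonunique velocity

Take the hexagonal pyramid on a table from [2, Section 3]. It has mass $m$, and its vertical axis is principal with moment $J_z$. Its six feet lie on the unit circle, one of them at $(1,0)$. Each has friction coefficient $\mu$ and friction directions $\pm(1,0)$, $\pm(0,1)$. Let the pyramid spin about its axis with angular velocity $\omega^0>\mu hmg/J_z$, and consider one unrelaxed step.

Put the normal impulse $hmg/2$ on each of two opposite feet. This balances gravity. The two friction impulses are opposite and act at the same height, so they form a couple about the vertical. Its magnitude is $\mu hmg$ for the feet $\pm(1,0)$, and $\frac{\sqrt3}2\mu hmg$ for the feet $\pm(\frac12,\frac{\sqrt3}2)$. The friction directions depend only on the sign of the final spin, so the two solutions can be mixed. Hence a pure spin with
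$$\omega^1=\omega^0-s\,\mu hmg/J_z\tag{3.6}$$
solves (2.1), (2.3) and (2.4) for every $s\in[\sqrt3/2,1]$.

The configuration can be disassembled, and $\mu>0$ is arbitrarily small. So the uniqueness claim of [2, Corollary 3] fails, and the fixed-point map of that paper is not a contraction. The step that fails is [2, Theorem 3], whose Lipschitz constant is not uniform as $\mu\to0$. The underlying indeterminacy of support friction is classical [9, 13]. The spread in (3.6) is of order $h$ per step, and thus of order one in the acceleration.

## 4. The limit of the convex relaxation

### 4.1. Compactness and Coulomb's law

The first lemma allows a general $\Gamma$, for use in Section 5.

**Lemma 1.** *Assume (A1), and fix $0<\delta\le\delta_0$. Let $(q^l,v^l)$ lie in a fixed compact set, and let $\Gamma_j\ge\Phi_j(q^l)/h$ for all $j$. Suppose that, for some $0\le A\le K$,*
$$\Gamma_j+n_j\cdot v^l-\Lambda_j(q^l,v^l)\ge-A\quad\text{whenever }\Phi_j(q^l)\le\delta .$$
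*Then, for small $h$, the step is solvable, $|v^{l+1}-v^l|\le K(A+h)$, and $c_j^{l+1}>0$ implies $\Phi_j(q^l)\le Kh$. Along consecutive steps of this kind,*
$$\sum_{l=i+1}^{i'}\big(|c^l|+|v^l-v^{l-1}|\big)\le K\big(|v^{i'}-v^i|+t^{i'}-t^i\big).\tag{4.7}$$

*Proof.* The function $v\mapsto n_j\cdot v-\Lambda_j(q,v)$ is superadditive, and $\Gamma_j>\delta/h$ when $\Phi_j>\delta$. So $v^l+(A+h)\xi$ is strictly feasible. This gives the existence of the projection and of its multipliers, and the bound on $v^{l+1}-v^l$. If $c_j^{l+1}>0$, then $s_j^{l+1}=0$, so $\Gamma_j\le K$ and $\Phi_j\le Kh$.

Put $Z^l=\xi(q^l)\cdot M(q^l)v^l$. By (2.2), (2.3) and (A1), we have $Z^l-Z^{l-1}\ge|c^l|-Kh$. Also $|v^l-v^{l-1}|\le K(|c^l|+h)$. Summation gives (4.7). $\square$

We return to $\Gamma_j=\Phi_j/h$ and write $\lambda_j^l=\Lambda_j(q^l,v^l)$. Put $s_j^0=\Phi_j(q^0)/h-\lambda_j^0$, which is nonnegative by (A2). As long as the iterates are bounded, Taylor's formula gives
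$$\Phi_j(q^l)/h=s_j^l+\lambda_j^l+O(h),\tag{4.8}$$
$$s_j^l-s_j^{l-1}=n_j(q^l)\cdot v^l-(\lambda_j^l-\lambda_j^{l-1})+O(h).\tag{4.9}$$
By (4.8), Lemma 1 applies and yields
$$|v^{l+1}-v^l|\le K\Big(h+\max_{\Phi_j(q^l)\le\delta}(n_j\cdot v^l)_-\Big).\tag{4.10}$$

Equation (4.8) also shows that $\Gamma_j\ge-Kh$, so the feasible set contains a point $Kh\xi$. Projections are nonexpansive, and hence $|v^{l+1}|_M\le|v^l|_M+Kh$. This proves (A3) for small $T$, uniformly for initial states in a compact set.

Define $(q_h,v_h)=(q^l,v^l)$ on $[t^l,t^{l+1})$. Let $c_{j,h}$ and $\beta_{j,h}$ be the measures with masses $c_j^l$ and $\beta_j^l$ at the times $t^l$.

**Theorem 2.** *Assume (A1)–(A3). Every sequence $h\to0$ has a subsequence along which $q_h\to q$ uniformly, $v_h\to v$ pointwise, and $(c_{j,h},\beta_{j,h})\to(c_j,b_jc_j)$ weakly as measures, with $\|b_j\|_*\le\mu_j$. The function $v$ has bounded variation, $\dot q=v$ almost everywhere, $\Phi_j(q)\ge0$, and $c_j$ is carried by $\{\Phi_j(q)=0\}$. On $(0,T)$,*
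$$M\,dv=k\,dt+\sum_j(n_j+D_jb_j)\,dc_j.\tag{4.11}$$
*Moreover, $-b_j\cdot D_j^Tv=\Lambda_j(q,v)$ at $c_j$-almost every continuity point of $v$ in $(0,T)$.*

*Proof.* By (4.7), the variations of $v_h$ and the masses of the measures are bounded. Helly's theorem and weak compactness give the subsequence. All claims but the last follow by passing to the limit in (2.3), (4.8), the cone constraint, and the bound $\Phi_j\le Kh$ at loaded contacts.

Let $v$ be continuous at $t_0$, and let $\eta>0$. Apply (4.7) between the ends of a short open interval $U$ around $t_0$. For small $h$, it shows that $(q_h,v_h)$ stays within $\eta$ of $(q(t_0),v(t_0))$ on $U$. Freeze the coefficients of the equality in (2.1) at $t_0$, pass to the limit, and unfreeze them. We obtain
$$|b_j\cdot D_j^Tv+\Lambda_j(q,v)|\le K\eta\qquad c_j\text{-almost everywhere on }U.$$
Countably many such intervals cover the continuity points, and $\eta$ is arbitrary. $\square$

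We call any $(q,v,c,b)$ obtained in this way a *limit* of the relaxation.

### 4.2. Sustained contact and a linear program

**Definition.** Let $q_0$ be feasible, with nonempty active set $\mathcal A=\{j:\Phi_j(q_0)=0\}$. We call $(t_0,q_0,v_0)$ a *regular contact state* if

- $n_j(q_0)\cdot v_0=0$ for all $j\in\mathcal A$, and
- near $q_0$, the set $\{\Phi_j=0,\ j\in\mathcal A\}$ is a smooth manifold whose codimension $d$ equals the rank of $\{n_j(q_0)\}_{j\in\mathcal A}$.

The second condition holds for independent normals. It also holds for a body standing on a plane on any number of feet that are not all collinear.

Fix such a state. Through Section 4.5, $j$ ranges over $\mathcal A$ unless stated otherwise. Write the manifold as $\{y=0\}$, where $y$ takes values in $\mathbb R^d$ and $P=\nabla y(q_0)$ satisfies $P^TM(q_0)^{-1}P=I$. By Hadamard's lemma, $\Phi_j(q)=\nu_j(q)\cdot y(q)$ with $\nu_j(\cdot)$ smooth.

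The vectors $\nu_j:=\nu_j(q_0)$ satisfy $n_j(q_0)=P\nu_j$. They span $\mathbb R^d$, so $P^Tv_0=0$. By (A1) we have $\nu_j\cdot P^T\xi\ge1$, and therefore
$$\sigma:=\min\Big\{\Big|\sum_jc_j\nu_j\Big|:\ c\ge0,\ |c|=1\Big\}>0 .$$

The *load* $r$ and the *coupling* $\varepsilon$ of the state are
$$r=-P^TM^{-1}k-y''(q_0)[v_0,v_0],\qquad \varepsilon=\max_j\max_{|x|=1}\Lambda_j(q_0,M^{-1}Px).\tag{4.12}$$
Without friction, normal forces $f_j$ keep the contacts closed exactly when $\sum f_j\nu_j=r$. The coupling is the friction coefficient times the slip caused by a unit velocity normal to the contact manifold.

Let $L$ be any number such that $\Lambda_j(q_0,u)\le L|u|_M$ for all $j$ and $u$. *The letter $C$ denotes constants that depend only on the vectors $\nu_j$ and on $L$.*

Put $\lambda_j=\Lambda_j(q_0,v_0)$ and $\mathcal Y=\{Y:\nu_j\cdot Y\ge\lambda_j\text{ for all }j\}$. For $\rho\in\operatorname{cone}\{\nu_j\}$, the largest dissipation compatible with the resultant $\rho$ is
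$$\mathcal P(\rho)=\max\Big\{\sum_j\lambda_jf_j:\ f\ge0,\ \sum_jf_j\nu_j=\rho\Big\}=\min_{Y\in\mathcal Y}\rho\cdot Y.\tag{4.13}$$
Our hypothesis on the load is that, for some $\kappa>0$,
$$\{\rho:|\rho-r|\le\kappa\}\subset\operatorname{cone}\{\nu_j\},\qquad \kappa\ge C_*\varepsilon|r|.\tag{4.14}$$
The constant $C_*$ depends only on the $\nu_j$ and $L$, and is fixed in Lemma 5. The cone is pointed, so $\kappa\le|r|$ and $\varepsilon\le1/C_*$.

Let $Y^*$ be the vertex of $\mathcal Y$ given by an optimal basis of (4.13) for $\rho=r$. Put
$$\Omega=\max_{|\rho-r|\le\kappa}\big(\rho\cdot Y^*-\mathcal P(\rho)\big)\ge0 .$$
For $Y\in\mathcal Y\setminus\{Y^*\}$, take $\rho=r-\kappa(Y-Y^*)/|Y-Y^*|$ in the inequality $\rho\cdot Y\ge\mathcal P(\rho)\ge\rho\cdot Y^*-\Omega$. This gives
$$\kappa|Y-Y^*|\le r\cdot(Y-Y^*)+\Omega\qquad(Y\in\mathcal Y).\tag{4.15}$$

### 4.3. Paths without appreciable impacts

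We show that, under a constant load, a velocity cannot oscillate much if contacts act only when their normal velocity is small. Consider continuous piecewise linear paths $w:[a,b]\to\mathbb R^d$ with
$$\dot w=-r+\sum_j\gamma_j(t)\nu_j+p(t),\qquad \gamma_j(t)=0\ \text{ whenever }|\nu_j\cdot w(t)|>\delta.\tag{4.16}$$
The constants below do not depend on $r$, on $\delta>0$, or on $b-a$. For an index set $J$, let $Q_J$ be the orthogonal projection onto $\{x:\nu_j\cdot x=0,\ j\in J\}$. In particular, $Q_\emptyset$ is the identity.

**Lemma 2.** *For each $\alpha\in(0,1)$ there is $C_\alpha$, depending only on $\alpha$ and the $\nu_j$, such that every path (4.16) admits numbers $t_J\ge0$ with*
$$\Big|w(b)-w(a)+\sum_Jt_JQ_Jr\Big|\le\alpha\sum_Jt_J|Q_Jr|+C_\alpha\Big(\delta+\int_a^b|p|\Big).\tag{4.17}$$

*Proof.* We use induction on the size of $I=\{j:\gamma_j\not\equiv0\}$. If $I$ is empty, take $t_\emptyset=b-a$. Otherwise, let $C'\ge1$ be a valid constant for $\alpha/2$ and all smaller sets. Put
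$$\ell=(1+4/\alpha)C'\delta,\qquad A=2\delta+\ell\max_j|\nu_j|,\qquad |x|_I=\max_{j\in I}|\nu_j\cdot x|.$$

Suppose first that $|w|_I\le A$ at both endpoints. Then $w-Q_Iw$ is bounded there by a constant times $A$, while
$$Q_I\big(w(b)-w(a)\big)=-(b-a)Q_Ir+Q_I\int p .$$
So (4.17) holds with $t_I=b-a$ and the other $t_J$ equal to zero.

Suppose next that $|w|_I\ge A$ on all of $[a,b]$. Cut the interval each time $w$ reaches distance $\ell$ from its value at the previous cut. On each piece, some $j\in I$ has $|\nu_j\cdot w|\ge2\delta$ throughout, so the induction hypothesis applies. Let $S=\sum t_J|Q_Jr|$ for that piece. On every piece but the last,
$$\ell\le2S+C'\delta+C'\!\int|p|,\qquad\text{and hence}\qquad C'\delta\le\tfrac\alpha2S+C'\!\int|p| .$$
The left side of (4.17) for such a piece is therefore at most $\alpha S+2C'\int|p|$. When the pieces are added, only the last one contributes a term in $\delta$. This proves (4.17).

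In general, cut $[a,b]$ at the first and last times at which $|w|_I\le A$. This gives at most three intervals of the two kinds above, and we add their estimates. $\square$

**Lemma 3.** *For every path (4.16) and all $a=a_0\le\dots\le a_n=b$,*
$$\sum_{i=1}^n|w(a_i)-w(a_{i-1})|\le C\Big(|w(b)-w(a)|+n\delta+\int_a^b|p|\Big).$$

*Proof.* Form a matrix $A$ by adjoining orthonormal bases of the ranges of all the $Q_J$. Let $W$ be equal to $t_J>0$ on block $J$. Then $AWA^Tr=\sum t_JQ_Jr$, and block $J$ of $WA^Tr$ has norm $t_J|Q_Jr|$. By Theorem 1 and continuity, there is $\chi\ge1$, depending only on the $\nu_j$, such that
$$\sum_Jt_J|Q_Jr|\le\chi\Big|\sum_Jt_JQ_Jr\Big|\qquad\text{for all }r\text{ and all }t_J\ge0.\tag{4.18}$$
Apply Lemma 2 with $\alpha=1/(2\chi)$ on each interval. Let $S$ be the sum of all the terms $t_J|Q_Jr|$, and let $X=C_\alpha(n\delta+\int|p|)$. By (4.18), $|w(b)-w(a)|\ge S/(2\chi)-X$. The sum to be estimated is at most $2S+X$. $\square$

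Lemma 3 is akin to the length bounds for products of projections in [10].

### 4.4. Decay of the rattling energy

Assume (4.14). Fix $\theta>0$ and put $\Theta=\Omega+\theta$. Define
$$z^l=y(q^l)-hY^*,\qquad w^l=\frac{y(q^l)-y(q^l-hv^l)}h,\qquad E^l=\tfrac12|w^l|^2+r\cdot z^l+h\Theta .$$
Thus $z^l-z^{l-1}=hw^l$. Up to a constant, $E^l$ is the energy of the normal motion about the rest position $hY^*$. For $\eta>0$, put
$$\pi^l=(\varepsilon+\eta)|c^l|+\eta h,\qquad G^l=\sum_jc_j^l(\nu_j\cdot Y^*-\lambda_j)\ge0 .$$
The number $G^l$ is the duality gap of the pair $(c^l,Y^*)$ in (4.13).

**Lemma 4.** *Let $C_*$ be large enough. For each $\eta>0$ there is a neighborhood $\mathcal U$ of $(t_0,q_0,v_0)$ such that the following hold for small $h$, whenever the iterates involved lie in $\mathcal U$:*
$$E^l\ge\tfrac12|w^l|^2+\tfrac\kappa2|z^l|+\tfrac\theta2h,\tag{4.19}$$
$$w^l-w^{l-1}=-hr+\sum_jc_j^l\nu_j+p^l,\qquad|p^l|\le\pi^l,\tag{4.20}$$
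$$E^l-E^{l-1}+\tfrac{\sigma^2}{16}|c^l|^2\le2\pi^l\sqrt{E^l},\tag{4.21}$$
$$hG^l+h\,r\cdot z^l\le w^{l-1}\cdot z^{l-1}-w^l\cdot z^l+h\,w^{l-1}\cdot w^l+3\pi^lE^l/\kappa.\tag{4.22}$$
*If $c_j^l>0$, then every $x$ on the segment $[w^{l-1},w^l]$ satisfies*
$$|\nu_j\cdot x|\le C\big(|c^l|+|c^{l+1}|\big)+\eta\big(\sqrt{E^l}+\sqrt{E^{l+1}}\big).\tag{4.23}$$

*Proof.* Here $o(1)$ denotes quantities that tend to zero as $\mathcal U$ shrinks and $h\to0$, with $\kappa$ and $\theta$ fixed. By Lemma 1, contacts outside $\mathcal A$ carry no impulse.

*Proof of (4.19).* By (4.8),
$$\nu_j\cdot y(q^l)-h\lambda_j=hs_j^l+o(1)(|z^l|+h).\tag{4.24}$$
We have $s_j^l\ge0$ and $\nu_j\cdot P^T\xi\ge1$. A correction along $P^T\xi$ therefore produces $Y\in\mathcal Y$ with $|hY-y(q^l)|=o(1)(|z^l|+h)$. Now (4.15) gives
$$r\cdot z^l+h\Omega\ge\kappa|z^l|-o(1)(|z^l|+h),$$
and (4.19) follows. Since $P^Tv_0=0$, we also have $E^l=o(1)$. Hence
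$$|z^l|+h\le KE^l=o(1)\sqrt{E^l},$$
which we use without further comment.

*Proof of (4.20).* Expansion about $q^{l-1}$ gives
$$w^l-w^{l-1}=\nabla y(q^{l-1})^T(v^l-v^{l-1})+h\,y''(q_0)[v_0,v_0]+o(1)h .$$
Insert (2.3). At $q_0$ we have $P^TM^{-1}n_j=\nu_j$, and $|P^TM^{-1}D_j\beta_j^l|\le\varepsilon c_j^l$ by (2.2). So $|p^l|\le(\varepsilon+o(1))|c^l|+o(1)h$.

*Proof of (4.21).* Since $n_j(q)=\nabla y(q)\nu_j(q)+O(|y(q)|)$, equation (4.9) becomes
$$s_j^l-s_j^{l-1}=\nu_j\cdot w^l-(\lambda_j^l-\lambda_j^{l-1})+o(1)\sqrt{E^l}.\tag{4.25}$$
Let $B=\sum_jD_j(q^{l-1})\beta_j^l$ be the friction impulse. By (2.1)–(2.3),
$$\begin{aligned}\sum_jc_j^l(\lambda_j^l-\lambda_j^{l-1})&\le-B\cdot(v^l-v^{l-1})+Kh|c^l|\\&\le-B\cdot M^{-1}B-B\cdot M^{-1}\sum_jc_j^ln_j+Kh|c^l|\\&\le(C\varepsilon+o(1))|c^l|^2+Kh|c^l| .\end{aligned}$$
The term $-B\cdot M^{-1}B$ has a favorable sign. This is why only the coupling has to be small, and not the friction itself.

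Multiply (4.25) by $c_j^l$, use $c_j^ls_j^l=0$ and $s_j^{l-1}\ge0$, and sum over $j$. This gives
$$\sum_jc_j^l\nu_j\cdot w^l\le(C\varepsilon+o(1))|c^l|^2+o(1)|c^l|\sqrt{E^l}.$$
By (4.20),
$$E^l-E^{l-1}=\sum_jc_j^l\nu_j\cdot w^l+p^l\cdot w^l-\tfrac12|w^l-w^{l-1}|^2 .$$
For large $C_*$ we have $|w^l-w^{l-1}|\ge\frac\sigma2|c^l|-Kh$, and so
$$\tfrac12|w^l-w^{l-1}|^2\ge\tfrac{\sigma^2}8|c^l|^2-Kh|c^l| .$$
Also $C\varepsilon+o(1)\le\sigma^2/16$ for large $C_*$, and $|p^l\cdot w^l|\le\sqrt2\,\pi^l\sqrt{E^l}$. The remaining terms are $o(1)|c^l|\sqrt{E^l}$. They are absorbed because $\pi^l\ge\eta|c^l|$.

*Proof of (4.22).* Multiply (4.24) by $c_j^l$ and sum over $j$:
$$\sum_jc_j^l\nu_j\cdot z^l+hG^l=o(1)|c^l|E^l .$$
Substitute (4.20), and use $z^l=z^{l-1}+hw^l$ and $|p^l\cdot z^l|\le2\pi^lE^l/\kappa$.

*Proof of (4.23).* By (2.3), (4.20) and the definition of $L$,
$$|\lambda_j^l-\lambda_j^{l-1}|+|w^l-w^{l-1}|\le C|c^l|+Kh,$$
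and likewise at $l+1$. If $c_j^l>0$, then $s_j^l=0$. The left side of (4.25) is then nonpositive at $l$ and nonnegative at $l+1$. This bounds $\nu_j\cdot w^l$ from above and $\nu_j\cdot w^{l+1}$ from below. The increment bounds transfer both estimates to the segment. $\square$

Call a string of consecutive iterates in $\mathcal U$ a *run*. We require
$$\eta\le\min\{\kappa/(C_*|r|),\ \kappa/C_*\}.$$
Consider a run of duration $\tau$ that starts at index $i$. Put $a=\sqrt{E^i}$, and let $S=\sum\pi^l$ over its steps. By (4.21), $\sqrt{E^l}\le\sqrt{E^{l-1}}+2\pi^l$, so $\sqrt{E^l}\le a+2S$ on the run. Summing (4.20) gives
$$\sigma\sum_l|c^l|\le3a+4S+|r|\tau .$$
On the other hand,
$$S\le\frac{2\kappa}{C_*|r|}\sum_l|c^l|+\frac{\kappa\tau}{C_*}.$$
For $C_*\ge16/\sigma$, these inequalities and $\kappa\le|r|$ yield
$$S\le\frac C{C_*}(a+\kappa\tau),\qquad\sum_l|c^l|\le C(a+|r|\tau),\tag{4.26}$$
with $C$ independent of $C_*$.

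**Lemma 5.** *There are an integer $N$, a number $\zeta\in(0,\frac18)$ and a value of $C_*$, depending only on the $\nu_j$ and $L$, such that the following holds for small $\eta$ and $h$. Let $i$ belong to a run, let $a=\sqrt{E^i}$, and consider the window $0\le t^l-t^i\le3N^2a/\kappa$.*

*(i) We have $E^l\le2a^2$ at all indices of the run in the window.*

*(ii) If $a^2\ge2h\Theta$ and the run covers the window, then $E^l\le(1-\zeta)a^2$ at some index in the window.*

*Proof.* The numbers $N$ and $\zeta$ are chosen at the end, from constants that do not depend on $C_*$. Given them, take $C_*$ so large that the first constant in (4.26) satisfies $(C/C_*)(1+3N^2)\le\zeta$. Take $\eta\le\sqrt\zeta$. In the window we then have $S\le\zeta a$ and $\sqrt{E^l}\le\frac54a$. This proves (i). By (4.19), it also gives $|w^l|\le2a$ and $|z^l|\le4a^2/\kappa$.

Suppose that (ii) fails. Summing (4.21) over the window gives
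$$\tfrac{\sigma^2}{16}\sum_l|c^l|^2\le4\zeta a^2,$$
so every $|c^l|$ is at most $C\sqrt\zeta\,a$.

Since $a^2\ge\theta h/2$, we have $h\le a/\kappa$ for small $h$. The window therefore contains $N$ consecutive blocks of $m=\lceil Na/(\kappa h)\rceil$ steps, followed by at least one more step. By (4.20) and (4.23), the linear interpolant of the $w^l$ satisfies (4.16) on these blocks, with $\delta=C\sqrt\zeta\,a$ and $\int|p|\le\zeta a$.

In each block choose two times that realize the diameter of the path, and apply Lemma 3. The $N$ diameters add up to at most $C(1+N\sqrt\zeta)a$. So some block has diameter at most $C(N^{-1}+\sqrt\zeta)a$.

The mean of $w^l$ over that block is the increment of $z$ divided by $mh$, which has norm at most $8a/N$. Hence $|w|\le C(N^{-1}+\sqrt\zeta)a$ on the whole block.

Sum (4.22) over the block, drop the terms $G^l\ge0$, and divide by $mh\ge Na/\kappa$. The mean of $r\cdot z^l$ is at most
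$$\frac{(16+6\zeta)a^2}{N}+\max|w|^2\le C(N^{-1}+\zeta)a^2 .$$
Since $h\Theta\le a^2/2$, the mean of $E^l$ over the block is at most $\big(\frac12+C(N^{-1}+\zeta)\big)a^2$. Choose $N$ and $\zeta$ so that this is at most $\frac34a^2$. That contradicts $E^l>(1-\zeta)a^2$. $\square$

### 4.5. The selection of the normal forces

We now come to the main theorem. By convention, $v(0-)=v(0)$. The normal forces of a limit are
$$f_j(t)=\lim_{\tau\downarrow0}c_j([t,t+\tau])/\tau,$$
and they exist for almost every $t$.

**Theorem 3.** *Assume (A1)–(A3), and let $(q,v,c,b)$ be a limit of the relaxation. Let $t_0\in[0,T)$ be such that $(t_0,q(t_0),v(t_0-))$ is a regular contact state whose load satisfies (4.14).*

*(i) The velocity is continuous at $t_0$. On some interval $[t_0,t_0+\tau_0]$, all contacts in $\mathcal A$ stay closed, $v$ is Lipschitz, and $c$ has bounded density.*

*(ii) If the forces $f_j=f_j(t_0)$ exist, then*
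$$0\le\mathcal P\Big(\sum_jf_j\nu_j\Big)-\sum_j\lambda_jf_j\le41\,\Omega\le C\kappa\max_j\lambda_j.\tag{4.27}$$

*(iii) Suppose in addition that $\varepsilon=0$, or that the ball in (4.14) meets no hyperplane spanned by vectors $\nu_j$. Then*
$$f\ \text{ maximizes }\ \sum_{j\in\mathcal A}\hat f_j\,\mu_j\|D_j^Tv(t_0)\|\quad\text{over all }\hat f\ge0\ \text{ with }\ \sum_{j\in\mathcal A}\hat f_jn_j=\sum_{j\in\mathcal A}f_jn_j.\tag{4.28}$$

*Proof of Part (i).* Fix $\theta$, $\eta$ and $\mathcal U$ as above. A diagonal argument gives indices $l_0=l_0(h)$ with $t^{l_0}\le t_0$ and $(t^{l_0},q^{l_0},v^{l_0})\to(t_0,q_0,v_0)$. In particular, $E^{l_0}\to0$. Consider the maximal run that starts at $l_0$.

Apply Lemma 5 repeatedly from an index $i$ with $E^i\ge2h\Theta$. The energy stays below $2E^i$ until it falls below $2h\Theta$ or the run ends. The window lengths decrease geometrically, so one of these events occurs within time $C\sqrt{E^i}/\kappa$. By Lemma 5(i), a single step from below $2h\Theta$ ends below $4h\Theta$. Consequently, on the whole run,
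$$E^l\le\max\{2E^{l_0},8h\Theta\},\qquad\text{and}\qquad E^l\le8h\Theta\ \text{ if }\ t^l-t^{l_0}>C\sqrt{E^{l_0}}/\kappa.\tag{4.29}$$

Thus $E^l\to0$ uniformly on the run. By (2.3) and (4.26), any two of its indices $i<i'$ satisfy
$$|v^{i'}-v^i|+\sum_{l=i+1}^{i'}|c^l|\le K\big(\sqrt{E^i}+t^{i'}-t^i\big).\tag{4.30}$$
Moreover, $|n_j\cdot v^l|\le K\sqrt{E^l}$ for $j\in\mathcal A$. Use (4.10) with $\delta$ smaller than the other gaps in $\mathcal U$. It shows that the step following any iterate of the run changes the velocity by an amount that tends to zero with $h$. Hence the run extends beyond $t_0+\tau_0$, for some $\tau_0>0$ independent of $h$.

In the limit, (4.19) gives $y(q(t))=0$ on $[t_0,t_0+\tau_0]$. Inequality (4.30) gives $v(t_0)=v_0$, the Lipschitz bound on $v$, and the density bound on $c$ after $t_0$. Since $v$ is continuous at $t_0$, (4.7) shows that $c$ has no atom there. $\square$

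*Proof of Part (ii).* Let $t_0<t_1<t_2\le t_0+\tau_0$. For small $h$, (4.29) gives $E^l\le8h\Theta$ from one step before $t_1$ until $t_2$. By (4.19), on that range
$$|w^l|^2\le16h\Theta,\qquad|z^l|\le16h\Theta/\kappa,\qquad-r\cdot z^l\le h\Theta .$$
By (4.26), $\sum\pi^l\le\kappa(t_2-t_1)+O(\sqrt h)$. Divide (4.22) by $h$ and sum. The telescoping terms contribute $O(\sqrt h)$, and we obtain
$$\sum_{t_1<t^l\le t_2}G^l\le(1+16+24)\,\Theta\,(t_2-t_1)+O(\sqrt h).$$
Let $h\to0$ and then $t_1\downarrow t_0$. Divide by $t_2-t_0$, let $t_2\downarrow t_0$, and finally let $\theta\to0$. The result is
$$\sum_jf_j(\nu_j\cdot Y^*-\lambda_j)\le41\,\Omega .$$
For $\rho=\sum f_j\nu_j$ we have $\sum\lambda_jf_j\le\mathcal P(\rho)\le\rho\cdot Y^*$. This proves the first two inequalities in (4.27).

For the last one, let $|\rho-r|\le\kappa$, and let $Y$ be an optimal vertex for $\rho$. Then
$$\rho\cdot(Y^*-Y)\le(\rho-r)\cdot(Y^*-Y),$$
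and every vertex of $\mathcal Y$ has norm at most $C\max_j\lambda_j$. $\square$

*Proof of Part (iii).* If $\varepsilon=0$, then (4.14) holds for every smaller $\kappa>0$, and we let $\kappa\to0$ in (4.27). In the other case, the optimal basis for $r$ remains feasible on the whole ball. So $Y^*$ is optimal there, and $\Omega=0$. In both cases $f$ attains the maximum in (4.13). Since $n_j=P\nu_j$ and $P$ is injective, this is (4.28). $\square$

For small friction we may take $L=1$, so that $C_*$ depends only on the $\nu_j$, while $\varepsilon=O(\mu)$. Hence (4.28) holds for every interior load off the hyperplanes once the friction is small enough. For the remaining interior loads, the choice $\kappa=C_*\varepsilon|r|$ in (4.27) bounds the error by $O(\mu^2)$. No assumption is made about which contacts stick or slide.

### 4.6. Flat bodies

Consider a rigid lamina of mass $m$ and polar moment $J_z$ lying on a horizontal table. Its feet are points $x_j\in\mathbb R^2$ of the body frame. The center of mass is the origin, and it lies in the interior of their convex hull. The friction cones are circular, with arbitrary coefficients $\mu_j$.

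Besides gravity, a horizontal force $F(t)$ at the center of mass and a vertical torque $H(t)$ act on the body. Both are continuous. The scheme is applied with all six degrees of freedom, in position and roll, pitch and yaw coordinates.

For a planar motion, let $\varphi$ be the yaw angle and $R_\varphi$ the corresponding rotation. Let $V=(u,\omega)$ be the velocity in the body frame, and let $x^\perp$ denote $x$ turned by a right angle. Define the convex function
$$\Psi(V)=\max\Big\{\sum_j\mu_jf_j\,|u+\omega x_j^\perp|:\ f\ge0,\ \sum_jf_j=mg,\ \sum_jf_jx_j=0\Big\}.$$

**Corollary 1.** *Let the initial data satisfy (A2) and converge to a state of planar motion on the table. Then, as $h\to0$, the whole family $(q_h,v_h)$ converges uniformly on bounded intervals. The limit is the planar motion given by the unique locally Lipschitz solution of*
$$\big(m(\dot u+\omega u^\perp),\ J_z\dot\omega\big)\in\big(R_\varphi^TF,\ H\big)-\partial\Psi(V),\qquad\dot\varphi=\omega.\tag{4.31}$$

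*Proof.* Assumption (A1) holds with $\xi$ the vertical translation. Let $y_0$ be the height of the center, and let $y_1,y_2$ be the vertical components of the two in-plane body axes. Then $\Phi_j=y_0+x_j\cdot(y_1,y_2)$, so every planar state is a regular contact state.

Vertical impulses at the feet produce vertical translation and rotation about axes in the plane of the lamina. These move the feet vertically, so $\varepsilon=0$. The equation $\sum f_j\nu_j=r$ reads $\sum f_j=mg$, $\sum f_jx_j=0$. The load is therefore interior, and (4.14) holds.

Take $T$ for which (A3) holds, and any limit. If the motion is planar before a time $t_0<T$, then so is its left limit at $t_0$, and Theorem 3(i) continues it beyond $t_0$ without a jump. Hence the motion is planar on $[0,T)$. Because $\varepsilon=0$, the normal part of (4.11) is $\sum f_j\nu_j=r$. So the forces are bounded and $v$ is Lipschitz.

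Let $W$ be the friction wrench in the body frame. By (2.2), for every planar velocity $V'$,
$$-W\cdot V'\le\sum_jf_j\Lambda_j(q,V')\le\Psi(V').$$
By Theorems 2 and 3(iii), equality holds at $V'=V$ for almost every time. Thus $-W\in\partial\Psi(V)$, which is (4.31).

Monotonicity of $\partial\Psi$ and Gronwall's inequality give uniqueness for (4.31). So the whole family converges, and (4.7) makes the convergence locally uniform. Friction and the gyroscopic term do no positive work, so the solution of (4.31) is bounded on bounded intervals. The short-time bound of Section 4.1 can therefore be restarted with a uniform time increment, and (A3) holds for every $T$. $\square$

The set $\partial\Psi(0)$ is the union, over all admissible pressure distributions, of the regions bounded by the limit surfaces of [9].

As an illustration, take a disk of radius $\varrho$ with a single coefficient $\mu$. Let some of its feet lie on the rim and surround the center, and let it spin freely. The braking torque in (4.31) is $\mu mg\varrho$, whatever feet are placed in the interior. Uniform pressure would give $\frac23\mu mg\varrho$.

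## 5. Collisions and a modified algorithm

### 5.1. Nonconvergence at a sliding collision

Consider a single planar contact, so that $D$ is a vector and $\Lambda=\mu|D\cdot v|$. Start from a fixed state with $\Phi>0$. Suppose that the free motion first reaches $\Phi=0$ at time $t_*$, with $n\cdot v=-w_*<0$ and $D\cdot v>0$. Assume that, at that point,
$$0<\mu<\frac{D\cdot M^{-1}n}{D\cdot M^{-1}D}.$$
For an inclined rod striking a table, this holds for all small $\mu$ and one of the two slip directions. Put
$$a=n-\mu D,\qquad R=\frac{\mu\,D\cdot M^{-1}a}{a\cdot M^{-1}a}>0 .$$

**Theorem 4.** *In this situation, for every $e\in(0,R)$ there is a sequence $h\to0$ along which the relaxation converges, on an interval extending beyond $t_*$, to a motion that rebounds with normal velocity $ew_*$. In particular, the family of discrete solutions has no limit.*

*Proof.* Put $\vartheta=(1+e)/(1+R)\in(0,1)$. Let $\hat s^l$ be the expression $s^l$ of (2.5), evaluated along the discrete trajectory computed without the contact. That trajectory converges to the free motion, and $\hat s^l$ is continuous in $h$ for fixed $l$.

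Fix a small $\tau>0$. As $N\to\infty$, the value $\hat s^N$ tends to $+\infty$ for $h=(t_*-\tau)/N$, and to $-\infty$ for $h=(t_*+\tau)/N$. So there is an intermediate step $h_N$ with $\hat s^N=-\vartheta w_*$. By (4.8), $Nh_N\to t_*$.

By (4.9), $\hat s^l$ decreases at each step between times $t_*-\tau$ and $t^N$, and $\hat s^{N-1}\to(1-\vartheta)w_*>0$. At earlier times the gap is bounded below. Hence step $N$ is the first one with a contact impulse.

That step is solved by $c=\vartheta w_*/(a\cdot M^{-1}a)$ and $\beta=-\mu c$, with the coefficients taken at $q^{N-1}$. Indeed, this choice gives $s^N=0$, and the slip stays positive because $R>0$. The normal velocity increases by
$$c\,n\cdot M^{-1}a\to(1+R)\vartheta w_*,$$
so it tends to $ew_*>0$. By (4.9), the free steps that follow are feasible for a time independent of $N$. $\square$

### 5.2. Hopping under strong coupling

The next example shows that the bound on the coupling cannot be removed from Theorem 3(i). Let $q=(x,y)$, $\Phi=y$ and $\Lambda=\mu|v_x|$ with $\mu>0$. Take
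$$M^{-1}=\begin{pmatrix}13/\mu^2&15/\mu\\15/\mu&18\end{pmatrix},\qquad M^{-1}k=\begin{pmatrix}0\\-1\end{pmatrix},\qquad q^0=(0,h\mu),\quad v^0=(1,0).$$
Assumptions (A1) and (A2) hold. During forward sliding, a unit normal impulse changes the velocity by $M^{-1}(-\mu,1)^T=(2/\mu,3)^T$. There is thus no Painlevé paradox, and the rigid-body model has the smooth solution $y\equiv0$, $f\equiv\frac13$.

**Theorem 5.** *For this system and every $h\le T/5$, the relaxation reaches a height $y\ge T^2/256$ by time $T$.*

*Proof.* The slip never decreases. Put $\tilde s=s+v_y-h$. A step maps $(s,v_y)$ to
$$\big(\tilde s_+,\ v_y-h+3\tilde s_-\big).$$
The first step maps $(0,0)$ to $(0,2h)$.

Now start from $(0,Xh)$, with $X$ a positive integer. After $i$ free steps, $s=hi\big(X-\frac{i+1}2\big)$, which is nonnegative for $i\le2X-1$. Step $2X$ has $\tilde s=-Xh$ and ends at $(0,2Xh)$.

Therefore, for $X=2,4,8,\dots$, a flight begins at step $2X-3$ and ends at step $4X-3$. At its midpoint, $y\ge hs\ge(Xh)^2/4$. The last flight completed by time $T$ has $Xh>T/8$. $\square$

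### 5.3. A convex algorithm with inelastic limits

Keep (2.1), (2.3) and (2.5), but for $h<1$ use
$$\Gamma_j=\Lambda_j(q^l,v^l)+\max\Big\{\frac{\Phi_j(q^l)_+}h,\ -(1-\sqrt h)\,n_j\cdot v^l\Big\}.\tag{5.32}$$
The first term is the correction made by one fixed-point iteration of [2], started from the previous velocity. The second spreads each collision over many steps. A step is still one convex program. Since $\Gamma_j\ge0$, the zero velocity is feasible, and $|v^{l+1}|_M\le|v^l+hM^{-1}k|_M$.

**Theorem 6.** *Assume (A1), fix initial data with $\Phi_j(q^0)\ge0$, and assume (A3) for the scheme (5.32). For any friction coefficients and any number of contacts,*
$$\Phi_j(q^l)\ge-K\sqrt h,\qquad\qquad c_j^l>0\ \Rightarrow\ \Phi_j(q^l)\le Kh\ \text{ and }\ n_j\cdot v^l\le K\sqrt h .$$
*Interpolate $(t^l,q^l,v^l)$ linearly in the parameter $t^l+\sum_{i\le l}|c^i|$. Every sequence $h\to0$ has a subsequence that converges uniformly to a Lipschitz curve. On this curve $t$ runs from $0$ to $T$, $\Phi_j(q)\ge0$, and almost everywhere*
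$$\begin{gathered}q'=t'v,\qquad Mv'=t'k+\sum_j(n_jf_j+D_j\beta_j),\qquad t'\ge0,\qquad t'+\sum_jf_j=1,\\(f_j,\beta_j)\text{ satisfies (2.1) at }(q,v),\qquad f_j>0\ \Rightarrow\ \Phi_j=0\ \text{ and }\ n_j\cdot v\le0.\end{gathered}\tag{5.33}$$

*Proof.* At $v=v^l$, constraint $j$ is violated by at most $\sqrt h\,(n_j\cdot v^l)_-$, and by exactly this amount if $\Phi_j(q^l)\le0$. Lemma 1 gives (4.7), the bound $|c^l|+|v^l-v^{l-1}|\le K\sqrt h$, and $\Phi_j\le Kh$ at loaded contacts. If $c_j^{l+1}>0$, then
$$n_j\cdot v^{l+1}\le\Lambda_j(q^l,v^{l+1})-\Lambda_j(q^l,v^l)\le K\sqrt h .$$

Suppose that $\Phi_j(q^l)\le0$. Since $v^{l+1}$ is feasible, $\sqrt h\,(n_j\cdot v^l)_-\le K|v^{l+1}-v^l|$. Hence
$$\Phi_j(q^l)-\Phi_j(q^{l-1})\ge-K\sqrt h\,|v^{l+1}-v^l|-Kh^2 .$$
Sum this from the last index at which the gap was nonnegative. By (4.7), $\Phi_j\ge-K\sqrt h$.

The interpolants are uniformly Lipschitz on intervals of bounded length. Along a subsequence the lengths converge, the interpolants converge uniformly, and the bounded functions $(h,c^l,\beta^l)/(h+|c^l|)$ converge weakly to $(t',f,\beta)$. Equation (2.3) and the equality in (2.1) are linear in these functions, with uniformly convergent coefficients, and the cone constraints are convex. So all of them pass to the limit. For the same reason, $f_j(\Phi_j)_+=0$ and $f_j(n_j\cdot v)_+=0$. $\square$

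Conditions (5.33) are those of the Routh-type model of Halm and Posa [11]. Coulomb's law holds even inside a collision, and a separating contact exerts no force. In particular, the rebound of Theorem 4 and the hopping of Theorem 5 are excluded.

## 6. Conclusions

The gap opened by the convex relaxation vanishes with the time step, but it decides which contacts carry the load. For regular sustained contact with an interior load and weak coupling, the relaxation resolves static indeterminacy by maximizing dissipation, exactly or up to the error in (4.27). For a flat body on a table this gives a unique motion for all friction coefficients. The uniqueness sought in [2] fails for the unrelaxed step, but in this case it holds for the limit of the relaxation.

The same gap can create rebounds that refinement does not remove. The choice (5.32) eliminates them and keeps one convex program per step.

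Several questions are not settled here. For $\varepsilon>0$, we have not proved that the selection is exact near the exceptional hyperplanes, or that the limit is unique. We have not estimated $C_*$, and loads on the boundary of the cone of normals are not covered. For the modified algorithm we prove subsequential convergence and no selection law. The regularized schemes of [6, 20] contain compliance and damping parameters, and they require a separate analysis.
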